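\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bN{\mathbb N}
\def\bZ{\mathbb Z}
\def\bR{\mathbb R}
\def\bC{\mathbb C}
\def\cB{\mathcal B}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Weighted Polynomial Kernels in Which No Term Can Be Omitted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted polynomial kernel is characteristic or $C_0$-universal only if enough of its terms are present. By a theorem of Wang and Zhang, finitely many nonconstant terms may be omitted on the real line when the weight is even and monotone. We determine how far this extends to general even weights. In dimension $d\ge2$ it fails completely. For every set $M$ of degrees satisfying the necessary M\"untz condition, we construct a positive real-analytic weight for which the kernel is $C_0$-universal if and only if all the degrees in $M$ are present. In particular, the weighted monomials can be both complete and minimal. The weight can be kept below $e^{-q(\|x\|)}$ for any non-decreasing $q$ with $\int^\infty q(r)r^{-2}dr<\infty$, and this condition is sharp. On the real line, we characterize by counting functions when universality for one set of degrees implies universality for another. It follows that without monotonicity the word ``finite'' is best possible: no infinite set of terms, however sparse, can always be omitted.
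\end{abstract}

\section{Introduction}

Kernel methods recover a function or a probability measure from samples by means of the sections $K(x,\cdot)$ of a reproducing kernel. Such a method can succeed for every target only if the sections are sufficiently rich. Several ways of making this precise have been studied \cite{Steinwart,MXZ,SFL}. We are concerned with two of them.

\begin{definition}
Let $K$ be a bounded continuous reproducing kernel on $\bR^d$ whose sections belong to $C_0(\bR^d)$. It is {\em $C_0$-universal} if the sections span a dense subspace of $C_0(\bR^d)$. It is {\em characteristic} if every Borel probability measure $\mathbb P$ is determined by the function $\int K(\cdot,t)\,d\mathbb P(t)$.
\end{definition}

For a kernel given by a power series, both properties depend on which terms of the series are present. Polynomials do not vanish at infinity, so they have to be damped by a weight. We write $\bZ_+:=\bN\cup\{0\}$ and denote the Euclidean norm by $\|\cdot\|$.

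\begin{definition}
A {\em weight} is a strictly positive continuous function $\omega$ on $\bR^d$ such that $\omega p\in C_0(\bR^d)$ for all polynomials $p$. A {\em weighted polynomial kernel} has the form
\begin{equation}\label{kernel}
K_\omega(x,y):=\omega(x)\omega(y)\sum_{n=0}^\infty\alpha_n(x^Ty)^n,\qquad x,y\in\bR^d,
\end{equation}
where $\alpha_n\ge0$ and $\sum_n\alpha_n\sup_x\omega(x)^2\|x\|^{2n}<\infty$. We put $\supp\alpha:=\{n:\alpha_n>0\}$.
\end{definition}

For any weight, every subset of $\bZ_+$ occurs as $\supp\alpha$. There is one obvious restriction on the support of a $C_0$-universal kernel. The powers $t^n$, $n\in\supp\alpha$, must span a dense subspace of $C[-1,1]$, as one sees by restricting to a segment. By M\"untz's theorem (see \cite[Proposition 4.3]{WZ}), this says that $\supp\alpha$ is a M\"untz set in the following sense.

\begin{definition}
For $M\subseteq\bZ_+$, let $M^0$ and $M^1$ be the sets of its positive even and its odd elements, respectively. We call $M$ a {\em M\"untz set} if $0\in M$ and $\sum_{n\in M^0}1/n=\sum_{n\in M^1}1/n=\infty$.
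\end{definition}

Wang and Zhang \cite{WZ} studied (\ref{kernel}) for $d=1$. They assumed that the kernel with full support is $C_0$-universal, which amounts to Pollard's conditions \cite{Pollard} on $\omega$, and that $\omega$ is even and non-increasing on $[0,\infty)$. Their Theorem 4.5 states that full support is then unnecessary. If $\bZ_+\setminus\supp\alpha$ is finite then $K_\omega$ is characteristic, and it is $C_0$-universal if also $\alpha_0>0$. We ask whether more terms can be omitted, and what remains true for other weights and in higher dimensions.

Earlier work gives reason to expect considerable redundancy. The weighted M\"untz theorems of Fuchs \cite{Fuchs} and Malliavin \cite{Malliavin} concern regular weights on the half-line; see Horv\'ath \cite{Horvath} for extensions. Their criteria are unaffected by the removal of a set of exponents with summable reciprocals. For an arbitrary positive weight on the line, density of the polynomials survives multiplication of the weight by powers of $1+x^2$, and this makes finitely many omissions harmless. The exceptional weights, analyzed by Borichev and Sodin \cite{BS}, vanish off a discrete set; see also \cite{BP}. In several variables the closest work known to us is that of Berg and Thill \cite{BT} and Schm\"udgen \cite{Schmudgen}, whose examples separate different notions of determinacy and density in the moment problem; see the survey \cite{PS}. We are not aware of an earlier weight for which the monomials are complete and minimal.

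Our main result, Theorem \ref{main}, shows that for $d\ge2$ there need be no redundancy at all. Given any M\"untz set $M$, there is an even real-analytic weight for which
$$
K_\omega\mbox{ is $C_0$-universal}\iff\supp\alpha\supseteq M,\qquad
K_\omega\mbox{ is characteristic}\iff\supp\alpha\supseteq M\setminus\{0\}.
$$
The weight may decay at any prescribed non-quasi-analytic rate. Section 2 explains why this is the limit: the conclusion of Wang and Zhang holds in every dimension if the decay is quasi-analytic, or if the weight is monotone along rays. The main result is proved in Section 3. In Section 4 we return to the line, where some redundancy is forced, and find exactly how much. Theorem \ref{line} describes all pairs of supports such that universality for the first implies universality for the second, for every even weight.

\section{Universalities and Coefficient Functionals}

This section translates the two universalities into statements about polynomials and sets up the construction of weights that is used in both later sections.

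Function spaces on $\bR^d$ are real. We write $B_R:=\{x:\|x\|\le R\}$, and $\cB(\bR^d)$ for the space of finite signed Borel measures. A function is even or odd according to its behavior under $x\mapsto-x$. For $\Lambda\subseteq\bZ_+$, let $\cP_\Lambda$ be the span of the monomials $x^\beta$ whose total degree $|\beta|$ lies in $\Lambda$, and put
$$
\cN(\omega,\Lambda):=\Bigl\{\mu\in\cB(\bR^d):\int\omega p\,d\mu=0\mbox{ for all }p\in\cP_\Lambda\Bigr\}.
$$
We call $\Lambda$ {\em complete for $\omega$} if $\omega\cP_\Lambda$ is dense in $C_0(\bR^d)$, that is, if $\cN(\omega,\Lambda)=\{0\}$. The first lemma is a version of \cite[Proposition 4.2]{WZ}.

\begin{lemma}\label{dual}
Let $\Lambda=\supp\alpha$. Then $K_\omega$ is $C_0$-universal if and only if $\Lambda$ is complete for $\omega$. It is characteristic if and only if $\cN(\omega,\Lambda)$ contains no nonzero measure of total mass zero. In particular, it is not characteristic when $\dim\cN(\omega,\Lambda)\ge2$.
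\end{lemma}
\begin{proof}
The series for $K_\omega$ converges uniformly. Thus each $\mu\in\cN(\omega,\Lambda)$ annihilates all the sections of $K_\omega$. The converse follows from
$$
\iint K_\omega\,d\mu\,d\mu=\sum_n\alpha_n\sum_{|\beta|=n}\frac{n!}{\beta!}\Bigl(\int\omega(x)x^\beta d\mu(x)\Bigr)^2 .
$$
It remains to use the Hahn-Banach theorem and the fact that the measures of total mass zero are the multiples of differences of probability measures.
\end{proof}

We shall use M\"untz's theorem in the following form.

\begin{lemma}\label{local}
If $M$ is a M\"untz set then $\cP_M$ is dense in $C(B_R)$ for every $R>0$. An even or odd function can be approximated by elements of $\cP_M$ of the same parity.
\end{lemma}
\begin{proof}
Each power $t^n$ is a uniform limit on $[-R,R]$ of polynomials with exponents in $M$. Substitute $t=x^T\xi$ with $\|\xi\|=1$, and recall that the functions $(x^T\xi)^n$ span all polynomials. For the last statement, take even or odd parts.
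\end{proof}

Before constructing examples we record two obstacles that they must avoid.

\begin{proposition}\label{positive}
Let $d\ge1$ and let $\bZ_+$ be complete for $\omega$. Assume one of the following:
\begin{description}
\item[(i)] $\omega(x)\le Ce^{-q(\|x\|)}$, where $q\ge0$ is non-decreasing, $q(e^s)$ is convex and $\int_1^\infty q(r)r^{-2}dr=\infty$;
\item[(ii)] $\omega$ is non-increasing along each ray from the origin.
\end{description}
If $\bZ_+\setminus\supp\alpha$ is finite then $K_\omega$ is characteristic. If also $\alpha_0>0$ then it is $C_0$-universal.
\end{proposition}
\begin{proof}
Put $\Lambda=\supp\alpha$. By Lemma \ref{dual}, it suffices to show that every $\mu\in\cN(\omega,\Lambda)$ is concentrated at the origin.

Assume (i). For large $m$, all moments of $\sigma:=\|x\|^{2m}\omega\mu$ vanish. The assumptions force $q(r)/\log r\to\infty$, so $e^{q(\|x\|)/2}$ is integrable against $|\sigma|$. By the multivariate Carleman theorem \cite[Section 3 and Theorem 4.1]{deJeu}, a positive measure that integrates this function is determined by its moments. Hence $\sigma^+=\sigma^-$, that is, $\sigma=0$.

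Assume (ii). Let $\cM:=\omega\cB(\bR^d)$, and let $H$ be the push-forward under $x\mapsto x/2$. Since $\omega(x/2)\ge\omega(x)$, the operator $H$ maps $\cM$ to itself. It multiplies moments of degree $n$ by $2^{-n}$. Thus $\prod_{n\notin\Lambda}(H-2^{-n})(\omega\mu)$ has vanishing moments, and it is zero because $\bZ_+$ is complete. Now suppose that $\tau\in\cM$ and that $(H-2^{-n})\tau$ is concentrated at the origin. Then the finite number $J:=\int\|x\|^{n+1}d|\tau|$ satisfies $2^{-n-1}J=2^{-n}J$, so $\tau$ is concentrated at the origin too. Removing the factors one at a time finishes the proof.
\end{proof}

Case (ii) contains \cite[Theorem 4.5]{WZ}. The argument given there relies on a Gaussian upper bound for $\omega$, which the hypotheses do not imply, as $\omega(x)=e^{-|x|}$ shows. The proof above does not need that bound.

For an entire function $u$, let $c_\beta(u)$ be the coefficient of $x^\beta$ in its Taylor series at the origin. We say that $c_\beta$ is {\em $\omega$-bounded} on a space of polynomials if $|c_\beta(u)|\le C\|\omega u\|_\infty$ on that space. By the Hahn-Banach and Riesz theorems, there is then a measure $\mu_\beta\in\cB(\bR^d)$ with
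\begin{equation}\label{represent}
c_\beta(u)=\int\omega u\,d\mu_\beta
\end{equation}
for all $u$ in the space. Our aim is to make a given set complete while keeping given coefficients bounded. The next lemma reduces this to the approximation of one function at a time.

Let $\cF$ be a linear space of entire functions that are real on $\bR^d$. For a function $W\ge1$ on $\bR^d$, set
$$
N_\beta(W):=\sup\{|c_\beta(u)|:u\in\cF,\ |u|\le W\mbox{ on }\bR^d\}.
$$

\begin{lemma}\label{assembly}
Let $M\subseteq\bZ_+$, let $I$ be a set of multi-indices, and let $\cG$ be a class of even continuous functions $W\ge1$ on which $N_\beta$ is finite for all $\beta\in I$. Suppose that the following holds.
\begin{description}
\item[(A)] For every $W\in\cG$, finite $S\subseteq I$, even or odd $f\in C_c(\bR^d)$ and $\varepsilon>0$, there is $p\in\cP_M$ such that $W+|p-f|\in\cG$,
$$
|p-f|\le\varepsilon\mbox{ on }B_{1/\varepsilon},\qquad\mbox{and}\qquad N_\beta(W+|p-f|)\le N_\beta(W)+\varepsilon\mbox{ for }\beta\in S.
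$$
\end{description}
Let $W_0\in\cG$, and if $d\ge2$ assume that $1/W_0$ is a weight. Then there is an even real-analytic weight $\omega\le1/W_0$ for which $M$ is complete and each $c_\beta$, $\beta\in I$, is $\omega$-bounded on the polynomials in $\cF$.
\end{lemma}
\begin{proof}
Take a countable set of nonzero functions in $C_c(\bR^d)$, each even or odd, whose span is dense in $C_0(\bR^d)$. List it as $f_1,f_2,\dots$ with each member repeated infinitely often. At step $n$, apply (A) to $W_{n-1}$, $S=\{\beta\in I:|\beta|\le n\}$, $f=nf_n$ and $\varepsilon=2^{-n}$. Call the resulting polynomial $p_n$, and put
$$
W_n:=W_{n-1}+|p_n-nf_n|.
$$
The $W_n$ increase locally uniformly to an even continuous function $W$, and $C_\beta:=\sup_nN_\beta(W_n)$ is finite for each $\beta\in I$.

Every polynomial is $o(W_n)$ at infinity for some $n$. For $d\ge2$ this holds with $n=0$. For $d=1$ it holds because the degrees of the $p_n$ are unbounded: a subsequence of $p_n/n$ converges locally uniformly to $f_1$, which is not a polynomial. In particular, $\omega_0:=1/W$ is a weight.

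Since $\|\omega_0(p_n/n-f_n)\|_\infty\le1/n$, the closure of $\omega_0\cP_M$ contains every $\omega_0f_n$. It therefore contains $\omega_0C_0(\bR^d)\supseteq C_c(\bR^d)$, and $M$ is complete for $\omega_0$. Next, let $u\in\cF$ be a polynomial with $|u|\le W$. For some $n_0$ we have $|u|\le W_{n_0}$ outside a ball, and on that ball $W\le2W_n$ for large $n$. Thus $|u|\le2W_n$ everywhere for large $n$, which gives $|c_\beta(u)|\le2C_\beta$.

Finally, Whitney's approximation theorem \cite{Whitney} provides a real-analytic function between $\omega_0/2$ and $\omega_0$. Let $\omega$ be its even part. Multiplication by $\omega/\omega_0$ is an isomorphism of $C_0(\bR^d)$, so $\omega$ inherits both properties.
\end{proof}

\section{Kernels in Several Variables}

Throughout this section $d\ge2$. Our task is to verify (A), and we first describe the idea. A polynomial $p$ that approximates $f$ on a ball is large outside that ball. Adding $|p-f|$ to $W$ therefore admits many new functions $u$. To prevent this, we add to $p$ a homogeneous term of very high degree, which is negligible inside the ball and oscillates rapidly outside. The zeros of the sum become dense outside the ball. We shall prove that in the limit only one new direction is admitted, namely that of the approximant itself. Its effect on $c_\beta$ can be cancelled in advance by the Hahn-Banach theorem.

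Some facts on entire functions are needed. Call a function $q:[0,\infty)\to[0,\infty)$ {\em admissible} if it is non-decreasing and
\begin{equation}\label{admissible}
\int_1^\infty\frac{q(r)}{r^2}\,dr<\infty.
\end{equation}
An entire function has {\em zero type} if it is $O(e^{\varepsilon\|z\|})$ for every $\varepsilon>0$. If $g$ has zero type on $\bC$ and $|g(t)|\le e^{q(|t|)}$ on $\bR$ with $q$ admissible, then
\begin{equation}\label{poisson}
\log|g(a+ib)|\le\frac1\pi\int_\bR\frac{|b|\,q(|t|)}{(t-a)^2+b^2}\,dt,\qquad b\ne0;
\end{equation}
see \cite[Chapter III]{Koosis}. In particular, a function of zero type that is bounded on $\bR$ is constant. The following uniform estimate is classical for $\rho=0$ (see \cite[Chapter VI]{Koosis}).

\begin{lemma}\label{normal}
Let $q$ be admissible, $\rho\ge0$ and $\varepsilon>0$. There is a constant $C=C(q,\rho,\varepsilon)$ such that every function $g$ of zero type on $\bC$ with $|g(t)|\le e^{q(|t|)}$ for real $|t|\ge\rho$ satisfies $|g(z)|\le Ce^{\varepsilon|z|}$ on $\bC$.
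\end{lemma}
\begin{proof}
Let $\rho=0$. On the four rays $|a|=|b|$ we have $t^2+b^2\le3((t-a)^2+b^2)$. So for any $L>0$, (\ref{poisson}) gives there
$$
\log|g(a+ib)|\le3q(L)+2|b|\int_L^\infty q(t)t^{-2}dt .
$$
Fix $L$ so that the last term is at most $\varepsilon|b|$. In each of the four sectors between the rays, apply the Phragm\'en-Lindel\"of principle to the appropriate one of $g(z)e^{\pm\varepsilon z}$, $g(z)e^{\pm i\varepsilon z}$. This yields the claim with $C=e^{3q(L)}$.

If $\rho>0$, we may assume $\rho\ge1$. Write $g(z)=g_0(z^2)+zg_1(z^2)$. The two functions $s\mapsto g_j(s^2+\rho^2)$ have zero type and are bounded by $e^{q(|s|+\rho)}$ on all of $\bR$. The first case gives $|g(z)|\le C(1+|z|)e^{\varepsilon(|z|+\rho)}$. As $\varepsilon$ is arbitrary, this suffices.
\end{proof}

By Cauchy's inequalities, the $k$-th Taylor coefficients of all the functions in Lemma \ref{normal} are bounded by numbers $A_k$, depending only on $q$ and $\rho$, with
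\begin{equation}\label{Ak}
(k!\,A_k)^{1/k}\to0.
\end{equation}

For the rest of the section, $\cF=\cE$ is the space of entire functions of zero type on $\bC^d$ that are real on $\bR^d$. The class $\cG$ consists of the even continuous $W$ such that $1\le W(x)\le e^{q(\|x\|)}$ for some admissible $q$. We write $u=\sum_ku_k$ for the expansion into homogeneous polynomials, and $\|u_k\|_S$ for the maximum of $|u_k|$ on the unit sphere of $\bR^d$. If $u\in\cE$ and $|u|\le W\in\cG$, restriction to lines through the origin gives $\|u_k\|_S\le A_k$. Hence all $N_\beta$ are finite on $\cG$. We also note that
\begin{equation}\label{complexify}
|u_k(z)|\le(2\|z\|)^k\|u_k\|_S,\qquad z\in\bC^d.
\end{equation}
Indeed, $2^{-k}u_k(x+iy)$ is the coefficient of $e^{-ik\theta}$ in $u_k(x\cos\theta+y\sin\theta)$.

The oscillating term comes from the Chebyshev polynomial $T_D$, defined by $T_D(\cos\theta)=\cos D\theta$. For fixed $R>0$, put
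$$
G_D(x):=\Bigl(\frac{\|x\|}R\Bigr)^DT_D\Bigl(\frac{x_1}{\|x\|}\Bigr).
$$
Since $T_D$ has the parity of $D$, this is a homogeneous polynomial of degree $D$. By a {\em meridian} we mean a circle $\xi(\theta)=e_1\cos\theta+e\sin\theta$, where $e_1$ is the first coordinate vector and $e$ is a unit vector orthogonal to $e_1$. The meridians cover the unit sphere, and on each of them
$$
G_D(r\xi(\theta))=(r/R)^D\cos D\theta .
$$
This vanishes at the angles $\theta_j:=(j+\frac12)\pi/D$, $j\in\bZ$.

\begin{lemma}\label{key}
Let $W\in\cG$, let $p$ be a polynomial, and let $f$ be continuous and zero outside $B_R$. Suppose that for infinitely many $D$ we are given $u^{(D)}\in\cE$ with
\begin{equation}\label{dominated}
|u^{(D)}|\le W+|p+G_D-f|\quad\mbox{on }\bR^d.
\end{equation}
Then, along a subsequence, each Taylor coefficient of $u^{(D)}$ converges to that of a function $U\in\cE$. Moreover, for some $\gamma\in[-1,1]$,
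\begin{equation}\label{limit}
|U|\le W+|p-f|\ \mbox{ on }\bR^d,\qquad|U-\gamma p|\le W\ \mbox{ outside }B_R.
\end{equation}
\end{lemma}
\begin{proof}
Choose an admissible $q$ with $W+|p-f|\le e^{q(\|x\|)}$, and let $A_k$ correspond to $q$ and $\rho=0$. We drop the superscript and split $u=u^{(D)}$ by degree as
$$
u=u_{<D}+u_D+u_{>D}.
$$
We estimate these three parts and then pass to the limit.

\smallskip
{\em Step 1: degrees at most $D$.} On any meridian, $G_D$ vanishes on the whole line $\bR\xi(\theta_j)$. Thus $|u|\le e^{q(\|x\|)}$ on that line, and
\begin{equation}\label{samples}
|u_k(\xi(\theta_j))|\le A_k\quad\mbox{for all }k\mbox{ and }j.
\end{equation}
The function $\tau(\theta):=u_k(\xi(\theta))$ is a trigonometric polynomial of degree at most $k$. If $k\le D$ and $|m|<D$, its coefficient of $e^{im\theta}$ equals
$$
\frac1{2D}\sum_{j=0}^{2D-1}\tau(\theta_j)e^{-im\theta_j},
$$
which has modulus at most $A_k$. Therefore
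\begin{equation}\label{low}
\|u_k\|_S\le(2k+1)A_k,\qquad k<D.
\end{equation}
For $k=D$, the coefficient of $\sin D\theta$ equals $\frac1{2D}\sum_{j=0}^{2D-1}(-1)^j\tau(\theta_j)$ and is also at most $A_D$ in modulus. So $|\tau(\theta)-a\cos D\theta|\le2DA_D$, where $a$ is the coefficient of $\cos D\theta$. Taking $\theta=0$ shows that $|a-u_D(e_1)|\le2DA_D$ on every meridian. With $\gamma_D:=R^Du_D(e_1)$, we obtain
\begin{equation}\label{middle}
|u_D(x)-\gamma_DG_D(x)|\le4DA_D\|x\|^D,\qquad x\in\bR^d.
\end{equation}

\smallskip
{\em Step 2: degrees above $D$.} For a unit vector $\xi\in\bR^d$, consider the function of zero type
$$
w_{D,\xi}(t):=\Bigl(\frac Rt\Bigr)^D\bigl(u(t\xi)-u_{<D}(t\xi)\bigr)=R^D\sum_{l\ge0}u_{D+l}(\xi)t^l .
$$
Let $C_0:=\sum_k(2k+1)A_k(2R)^k$, which is finite by (\ref{Ak}). If $|t|\ge2R$ and $k<D$, then $(R/|t|)^D|t|^k\le2^{-D}(2R)^k$. Hence (\ref{dominated}) and (\ref{low}) give
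\begin{equation}\label{wbound}
|w_{D,\xi}(t)|\le1+2^{-D}\bigl(e^{q(|t|)}+C_0\bigr)\quad\mbox{for real }|t|\ge2R.
\end{equation}
Apply Lemma \ref{normal} with $\rho=2R$ and the admissible function $q+\log(2+C_0)$. It shows that the $w_{D,\xi}$ form a normal family whose limit functions have zero type. By (\ref{wbound}), any limit of $w_{D,\xi_D}$ with $D\to\infty$ is bounded by $1$ for real $|t|\ge2R$. It is thus a constant of modulus at most $1$. As $\gamma_D=w_{D,e_1}(0)$, we conclude that $\limsup|\gamma_D|\le1$, and that for each fixed $r>0$,
$$
\eta_D(r):=\sup_{\|\xi\|=1}\ \max_{t\in\bC,\,|t|=2r}|w_{D,\xi}(t)-w_{D,\xi}(0)|\to0 .
$$
Cauchy's inequalities give $\|u_{D+l}\|_S\le\eta_D(r)R^{-D}(2r)^{-l}$ for $l\ge1$. By Bernstein's inequality for trigonometric polynomials, on every meridian
\begin{equation}\label{high}
\Bigl|\frac d{d\theta}u_{>D}(r\xi(\theta))\Bigr|\le\eta_D(r)\Bigl(\frac rR\Bigr)^D\sum_{l\ge1}\frac{D+l}{2^l}=(D+2)\,\eta_D(r)\Bigl(\frac rR\Bigr)^D .
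\end{equation}

\smallskip
{\em Step 3: passage to the limit.} Choose a subsequence along which $\gamma_D\to\gamma\in[-1,1]$ and, for each $k$, $u_k$ converges to a homogeneous polynomial $U_k$. By (\ref{Ak}), (\ref{complexify}) and (\ref{low}), the function $U:=\sum_kU_k$ belongs to $\cE$ and $u_{<D}\to U$ locally uniformly.

Fix $x=r\xi(\theta)$. Let $\theta_j$ be a zero of $\cos D\theta$ nearest to $\theta$, and put $x_D:=r\xi(\theta_j)$. Then $x_D\to x$, and (\ref{samples}) gives
\begin{equation}\label{tail}
|u_D(x_D)|+|u_{>D}(x_D)|\le\sum_{k\ge D}A_kr^k\to0.
\end{equation}
So $u(x_D)\to U(x)$. Since $G_D(x_D)=0$, the first inequality in (\ref{limit}) follows from (\ref{dominated}).

Now let $r>R$. Put $m:=\max_{B_r}|p|$ and $h_D:=\frac{\pi m}{2D}(R/r)^D$. For large $D$ we have $Dh_D\le\pi/2$, and so $\sin(Dh_D)\ge m(R/r)^D$. Thus $G_D$ is at least $m$ at one of the points $r\xi(\theta_j\pm h_D)$ and at most $-m$ at the other. Consequently there is a point
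$$
y_D=r\xi(\theta'),\quad|\theta'-\theta_j|\le h_D,\qquad\mbox{with}\qquad p(y_D)+G_D(y_D)=0 .
$$
Clearly $y_D\to x$, so $u_{<D}(y_D)\to U(x)$. By (\ref{middle}) and (\ref{Ak}),
$$
u_D(y_D)=-\gamma_Dp(y_D)+o(1)\to-\gamma p(x).
$$
By (\ref{high}) and (\ref{tail}),
$$
|u_{>D}(y_D)|\le|u_{>D}(x_D)|+\frac{\pi m(D+2)}{2D}\,\eta_D(r)\to0 .
$$
Hence $u(y_D)\to U(x)-\gamma p(x)$. On the other hand, $f(y_D)=0$, so (\ref{dominated}) gives $|u(y_D)|\le W(y_D)$. This proves the second inequality in (\ref{limit}).
\end{proof}

\begin{lemma}\label{step}
If $M$ is a M\"untz set then (A) holds for $I=\{\beta:|\beta|\in M\setminus\{0\}\}$.
\end{lemma}
\begin{proof}
Let $W,S,f,\varepsilon$ be given. Let $X$ be the space of continuous functions $g$ on $\bR^d$ for which the norm $\|g/W\|_\infty$ is finite. For $\beta\in S$, the functional $c_\beta$ has norm $N_\beta(W)$ on $\cE\cap X$. Extend it to a functional $\nu_\beta$ on $X$ with the same norm. Because $W$ is even,
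$$
g\mapsto\tfrac12\bigl(\nu_\beta(g)+(-1)^{|\beta|}\nu_\beta(g(-\,\cdot))\bigr)
$$
is another such extension. We may therefore assume that $\nu_\beta(f)=0$ unless $x^\beta$ has the parity of $f$.

Fix $R\ge2/\varepsilon$ such that $f$ vanishes outside $B_R$. Fix $\delta\in(0,\varepsilon/2)$ with $2\delta N_\beta(W)<\varepsilon$ for all $\beta\in S$. The set $M':=M\setminus\{|\beta|:\beta\in S\}$ is still a M\"untz set. Apply Lemma \ref{local} to $M'$ and the function $f-\sum_{\beta\in S}\nu_\beta(f)x^\beta$. This gives $p\in\cP_M$, of the parity of $f$, with
\begin{equation}\label{jet}
|p-f|\le\delta\ \mbox{ on }B_R,\qquad c_\beta(p)=\nu_\beta(f)\ \mbox{ for }\beta\in S.
\end{equation}
Let $D\to\infty$ through the elements of $M$ that have the parity of $f$. Then $p+G_D\in\cP_M$ and $W+|p+G_D-f|\in\cG$. Also $|G_D|\le2^{-D}$ on $B_{1/\varepsilon}$. We claim that $p+G_D$ meets the requirements of (A) for large $D$.

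If not, then for some $\beta\in S$ and infinitely many $D$ there is $u^{(D)}\in\cE$ satisfying (\ref{dominated}) and $|c_\beta(u^{(D)})|>N_\beta(W)+\varepsilon$. Let $U$ and $\gamma$ be given by Lemma \ref{key}. Then $|c_\beta(U)|\ge N_\beta(W)+\varepsilon$. Put $v:=U-\gamma p$. By (\ref{limit}) and (\ref{jet}), we have $v\in\cE\cap X$ and
$$
|v+\gamma f|=|U-\gamma(p-f)|\le W+2\delta\le(1+2\delta)W\quad\mbox{on }\bR^d.
$$
Using (\ref{jet}) once more, we get
$$
|c_\beta(U)|=|c_\beta(v)+\gamma c_\beta(p)|=|\nu_\beta(v+\gamma f)|\le(1+2\delta)N_\beta(W)<N_\beta(W)+\varepsilon,
$$
a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $d\ge2$, let $M$ be a M\"untz set, and let $q$ be admissible. There is an even real-analytic weight $\omega$ on $\bR^d$ with $\omega(x)\le e^{-q(\|x\|)}$ and with the following properties.
\begin{description}
\item[(i)] The functions $\omega x^\beta$, $|\beta|\in M$, span a dense subspace of $C_0(\bR^d)$. None of them lies in the closed span of all the other weighted monomials.
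\item[(ii)] A kernel (\ref{kernel}) is $C_0$-universal if and only if $\supp\alpha\supseteq M$.
\item[(iii)] A kernel (\ref{kernel}) is characteristic if and only if $\supp\alpha\supseteq M\setminus\{0\}$.
\end{description}
\end{theorem}
\begin{proof}
The function
$$
W_0(x):=\exp\Bigl(\|x\|^{1/2}+\int_{\|x\|}^{\|x\|+1}q(r)\,dr\Bigr)
$$
belongs to $\cG$, and $1/W_0$ is a weight not exceeding $e^{-q(\|x\|)}$. Lemmas \ref{assembly} and \ref{step} give an even real-analytic weight $\omega\le1/W_0$ for which $M$ is complete and $c_\beta$ is $\omega$-bounded on all polynomials whenever $|\beta|\in M\setminus\{0\}$. The functional $c_0$ is $\omega$-bounded because $\omega(0)>0$. This proves (i).

Let $\Lambda=\supp\alpha$. There are three cases. If $\Lambda\supseteq M$ then $\cN(\omega,\Lambda)=\{0\}$. Suppose next that $M\setminus\Lambda=\{0\}$. If $\mu\in\cN(\omega,\Lambda)$ and $a:=\omega(0)^{-1}\int\omega\,d\mu$, then $\mu-a\delta_0\in\cN(\omega,M)=\{0\}$. So $\cN(\omega,\Lambda)=\bR\delta_0$. Finally, suppose that $M\setminus\Lambda$ contains some $n\ge1$. The measures $\mu_\beta$, $|\beta|=n$, of (\ref{represent}) are linearly independent and belong to $\cN(\omega,\Lambda)$. There are at least $d\ge2$ of them. Statements (ii) and (iii) now follow from Lemma \ref{dual}.
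\end{proof}

We close the section with three comments on sharpness. First, $M$ has to be a M\"untz set for (ii) to hold, so the theorem covers every possible $M$. Second, let $M$ be a M\"untz set. For $d\ge2$, the theorem shows that completeness of $M$ implies that of $\Lambda$ for all weights only in the trivial case $M\subseteq\Lambda$. Third, take $M=\bZ_+$, so that not a single monomial can be omitted, and suppose that $q\ge0$ is non-decreasing with $q(e^s)$ convex. By Theorem \ref{main} and Proposition \ref{positive}, such a weight exists with $\omega(x)=O(e^{-q(\|x\|)})$ if and only if (\ref{admissible}) holds. For instance, the decay $\exp(-\|x\|/\log^a\|x\|)$ is attainable precisely when $a>1$. By the same proposition, such a weight is never monotone along all rays.

\section{Kernels on the Real Line}

For $d=1$, Descartes' rule of signs limits the oscillation of polynomials, and nontrivial implications between supports do exist. In this section we find all of them for even weights. For $A\subseteq\bZ_+$, put $n_A(t):=\#\{a\in A:a\le t\}$.

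Let $\omega$ be an even weight on $\bR$. Call $A\subseteq\bN$ {\em total} if $\omega\cP_A$ is dense in $C_0(0,\infty)$, the space of continuous functions on the half-line that vanish at both ends. If $0\in\Lambda$, then
\begin{equation}\label{parity}
\Lambda\mbox{ is complete for }\omega\iff\Lambda^0\mbox{ and }\Lambda^1\mbox{ are total}.
\end{equation}
To see this, separate even and odd parts and subtract a multiple of $\omega$ from the even part so that it vanishes at $0$.

We use Descartes' rule in the following form. A nonzero polynomial with at most $n+1$ terms has at most $n$ positive zeros, counted with multiplicity. If it has $n$ of them, then it has exactly $n+1$ terms and their coefficients alternate in sign.

Given integers $0<a<m_1<\dots<m_n$, call
\begin{equation}\label{extremal}
T(x)=x^a+\sum_{k=1}^n\gamma_kx^{m_k}
\end{equation}
{\em extremal} if the $\gamma_k$ minimize $\sup_{x>0}\omega|T|$. In that case $\omega T$ attains its maximum modulus with alternating signs at $n+1$ points $0<t_0<\dots<t_n$. This is Chebyshev's alternation theorem, and the usual proof applies. The points of maximum modulus form a compact subset of $(0,\infty)$. With fewer alternations, some combination of the $x^{m_k}$ would have the sign of $T$ on that set, and subtracting a small multiple of it would lower the norm. In particular, an extremal polynomial has $n$ positive zeros, one in each interval $(t_{k-1},t_k)$.

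The next two lemmas adapt known arguments for Descartes systems to the weighted half-line. The zero counting in the first follows Borwein \cite{Borwein}, and the comparison of exponents in the second is Smith's \cite{Smith}.

\begin{lemma}\label{finite}
A total set remains total after finitely many elements are removed.
\end{lemma}
\begin{proof}
It is enough to remove the least element of a total set $A=\{a<m_1<m_2<\cdots\}$. Suppose that the distance $\delta$ from $\omega x^a$ to $\omega\cP_{A\setminus\{a\}}$ in $C_0(0,\infty)$ is positive. Choose $s>0$ with $\omega(x)x^a<\delta/4$ on $[0,s]$. Since $A$ is total, there is $p\in\cP_A$ with
$$
\sup_{x>0}\omega|p|<\delta,\qquad\omega(s)p(s)>\delta/4.
$$
Take $n$ with $m_n\ge\deg p$, and let $T$ in (\ref{extremal}) be extremal.

The derivative of $T/x^a$ has at most $n-1$ positive zeros, and by Rolle's theorem they all lie between the positive zeros of $T$. So $T/x^a$ decreases from $1$ to $0$ before its first zero, and $0<T(x)\le x^a$ on $(0,t_0]$. As $\omega(t_0)T(t_0)\ge\delta$, we get $t_0>s$ and $T(s)<p(s)$. Therefore $T-p$ takes alternating signs at $s,t_0,\dots,t_n$. It has $n+1$ positive zeros and at most $n+1$ terms, which is impossible.
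\end{proof}

\begin{lemma}\label{compare}
Let $A,B\subseteq\bN$. If $A$ is total and $n_A-n_B$ is bounded above, then $B$ is total.
\end{lemma}
\begin{proof}
Suppose that $T$ in (\ref{extremal}) has $n$ distinct positive zeros. Replace one exponent $m_l$ by an integer $m'$ with $m_{l-1}<m'<m_l$, where $m_0:=a$. By Descartes' rule, there is a unique polynomial $\widetilde T$ of the new form with the same positive zeros. We claim that $|\widetilde T|\le|T|$ on $(0,\infty)$.

The coefficient of $x^{m_l}$ in $T$, and hence in $T-\widetilde T$, has sign $(-1)^l$. The polynomial $T-\widetilde T$ has at most $n+1$ terms and has $n$ positive zeros. So its coefficients alternate, and $x^{m_l}$ is its $(l+1)$-st term. Its lowest coefficient is therefore positive. Thus $\widetilde T$ and $T-\widetilde T$ are both positive near $0$ and change sign at the same points. This proves the claim.

Enumerate $A$ and $B$ increasingly as $(a_k)$ and $(b_k)$. By hypothesis, $b_k\le a_{k+C}$ for some $C\in\bN$ and all $k$. Fix $a\in A$ and $k_0$ with $b_{k_0}>a$. By Lemma \ref{finite}, the extremal polynomials (\ref{extremal}) with $m_k=a_{k_0+k+C}$ have weighted norms tending to zero as $n\to\infty$. Lower $m_k$ to $b_{k_0+k}$ successively for $k=1,\dots,n$. By the claim, the norm does not increase. So $\omega x^a$ lies in the closure of $\omega\cP_B$ for every $a\in A$, and $B$ is total.
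\end{proof}

For the converse we return to the construction of Section 2.

\begin{lemma}\label{stepline}
Let $M$ be a M\"untz set and let $B\subseteq\bZ_+$. Suppose that both $n_{M^0}-n_B$ and $n_{M^1}-n_B$ are unbounded above. Take $\cF=\cP_B$ and $I=B$, and let $\cG$ consist of the even continuous functions $W\ge1$ on $\bR$ of at most polynomial growth. Then each $N_b$, $b\in B$, is finite on $\cG$, and (A) holds.
\end{lemma}
\begin{proof}
Let $W(x)=O(|x|^N)$ at infinity. The polynomials with $|u|\le W$ have degree at most $N$ and form a compact set. So $N_b(W)$ is finite.

Let $S,f,\varepsilon$ be given, and let $i\in\{0,1\}$ be the parity of $f$. By Lemma \ref{local}, some sequence in $\cP_M$ of parity $i$ converges to $f$ locally uniformly. A sufficiently late term $p$ satisfies $|p-f|\le\varepsilon/2$ on $B_{1/\varepsilon}$, and also
\begin{equation}\label{lowdegree}
u\in\cP_B,\quad\deg u\le N,\quad|u|\le W+|p-f|\quad\Longrightarrow\quad|c_b(u)|<N_b(W)+\varepsilon\mbox{ for }b\in S.
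\end{equation}
Otherwise the offending polynomials would have a limit point $u\in\cP_B$ with $|u|\le W$ and $|c_b(u)|\ge N_b(W)+\varepsilon$ for some $b\in S$.

Put $L:=\max(N,\deg p)$. By hypothesis, there is $D>L$ such that $M^i\cap(L,D]$ has at least $k:=\#(B\cap(N,D])$ elements. Pick $k$ of them, say $m_1,\dots,m_k$. For large $R$, let
$$
p_R(x):=p(x)+\sum_{l=1}^k\gamma_l(R)x^{m_l}
$$
be the polynomial of this form that vanishes at $R,2R,\dots,kR$. (If $k=0$, then $p_R=p$.) It exists because the matrix $[s^{m_l}]_{s,l=1}^k$ is invertible by Descartes' rule. As $p(sR)=O(R^L)$, we get $\gamma_l(R)=O(R^{L-m_l})$. So $p_R\to p$ locally uniformly as $R\to\infty$. Moreover $p_R\in\cP_M$ has parity $i$, so $W+|p_R-f|\in\cG$.

Suppose that $u^{(R)}\in\cP_B$ and $|u^{(R)}|\le W+|p_R-f|$. These polynomials have degree at most $D$ and are uniformly bounded on $[0,1]$. So their coefficients are bounded as $R\to\infty$. At the points $R,\dots,kR$, both $u^{(R)}$ and its part of degree at most $N$ are $O(R^N)$. The same then holds for the remaining part, which involves only the $k$ exponents $b\in B\cap(N,D]$. Inverting the matrix $[s^b]$ gives $c_b(u^{(R)})=O(R^{N-b})\to0$ for these $b$. Every limit point of $u^{(R)}$ therefore satisfies the conditions on the left of (\ref{lowdegree}). It follows that $p_R$ meets the requirements of (A) for large $R$.
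\end{proof}

\begin{theorem}\label{line}
Let $d=1$, let $M$ be a M\"untz set, and let $0\in\Lambda\subseteq\bZ_+$. Let $\Omega_M$ be the class of even weights for which the kernels (\ref{kernel}) with $\supp\alpha=M$ are $C_0$-universal. The following are equivalent.
\begin{description}
\item[(i)] For every $\omega\in\Omega_M$, the kernels with $\supp\alpha=\Lambda$ are $C_0$-universal.
\item[(ii)] For every real-analytic $\omega\in\Omega_M$, the kernels with $\supp\alpha=\Lambda$ are characteristic.
\item[(iii)] For each $j\in\{0,1\}$ there is $i\in\{0,1\}$ such that $\sup_t\bigl(n_{M^i}(t)-n_{\Lambda^j}(t)\bigr)<\infty$.
\end{description}
\end{theorem}
\begin{proof}
By (\ref{parity}) and Lemma \ref{compare}, (iii) implies (i). By Lemma \ref{dual}, (i) implies (ii).

Suppose that (iii) fails for some $j$. Then $M^j\setminus\Lambda$ is infinite, and we pick two of its elements $b',b''$. Put
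$$
B:=\{n\in\Lambda:n\equiv j\bmod2\}\cup\{b',b''\}.
$$
This set satisfies the hypothesis of Lemma \ref{stepline}. Lemma \ref{assembly} with $W_0=1$ yields a real-analytic $\omega\in\Omega_M$ for which $c_{b'}$ and $c_{b''}$ are $\omega$-bounded on $\cP_B$. Passing to the even or odd part of a polynomial does not increase $\|\omega u\|_\infty$. So the two functionals are $\omega$-bounded on $\cP_{\Lambda\cup\{b',b''\}}$ as well. Their representing measures (\ref{represent}) are linearly independent elements of $\cN(\omega,\Lambda)$. By Lemma \ref{dual}, (ii) fails.
\end{proof}

Take $M=\bZ_+$, so that $\Omega_M$ is the class of even weights satisfying Pollard's conditions. Since $n_{M^i}(t)=t/2+O(1)$, condition (iii) says exactly that $\bZ_+\setminus\Lambda$ is finite. Thus finitely many nonconstant terms can be omitted without any monotonicity assumption, and nothing more can. For every infinite set $F\subseteq\bN$, there is an even real-analytic weight for which the kernel with full support is $C_0$-universal, while the kernel with support $\bZ_+\setminus F$ is not even characteristic.

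\end{document}
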